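# Symmetry and the Limits of Classification and Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which symmetry assumptions can replace independence in nonparametric estimation. Suppose that a group acts transitively on a countable set of sites, and that one realization of an invariant ergodic random field is observed. It is shown that a universally consistent scheme for regression, classification, or density estimation exists if and only if the action has a form of Kazhdan's property (T). The existence of such schemes for i.i.d. samples and their nonexistence for time series are two instances of this criterion. For fields on groups and locally finite graphs, it is further shown that there is a unique largest family that is closed under coding and admits a consistent scheme. It consists of the strongly ergodic fields, and one weighted histogram is strongly consistent on all of it. As a consequence, property (T), the Haagerup property, and amenability are each characterized by a regression problem.

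*AMS 2020 subject classifications.* Primary 62G08; secondary 62M40, 37A15, 22D55. *Key words and phrases.* Universal consistency, random fields, exchangeability, property (T), strong ergodicity.

## 1 Introduction

A nonparametric procedure is universally consistent if it converges to the right answer whatever the distribution of the data. Stone (1977) proved that such procedures exist for regression and classification when the observations are independent and identically distributed (i.i.d.). Much effort has since gone into finding out what can take the place of independence.

For time series the natural candidate was stationarity together with ergodicity. This is enough when the regression function has a known Lipschitz constant (Yakowitz, Györfi, Kieffer and Morvai (1999)) or a known bound on its variation (Morvai, Kulkarni and Nobel (1999)). In general it is not enough. Adams and Nobel (1998) ruled out universal density estimation from ergodic processes, and Nobel (1999) did the same for regression and classification. For related work on testing see Nobel (2006) and Yao (2026). Nobel (1999) attributed the failure to slow convergence in the ergodic theorem. He asked for the largest family of ergodic processes admitting a consistent regression scheme, and expected that there would be many incomparable maximal families.

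The theorems of Stone and Nobel have hypotheses of the same kind. By de Finetti's theorem, the i.i.d. sequences are those that are invariant and ergodic under permutations, while Nobel's processes are invariant and ergodic under shifts. Other groups describe spatial data, exchangeable arrays and networks, and processes on trees; see Kallenberg (2005) for some of these models. Austern and Orbanz (2022) develop limit theorems for averages under amenable symmetry groups, and Ryabko (2017) studies tests on infinite random graphs. A regression function, however, depends on infinitely many averages at once. This raises the following question.

> For which symmetries is there a procedure for regression, classification, or density estimation that is consistent for every ergodic model?

Theorem 1 gives the answer for every transitive action on a countably infinite set. The answer is the same for all three problems: a universal scheme exists exactly when the ergodic theorem holds at a uniform rate. For a group acting on itself, this is the property (T) of Kazhdan (1967). The substance of the theorem is the necessity of the condition. Consistency is a pointwise requirement, and many quantities can be estimated consistently when no rate is available.

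When there is no universal scheme, Nobel's question arises again. We show that maximal families then never exist. Nevertheless, for fields on groups and locally finite graphs, there is a largest family among those closed under coding, and Theorem 2 identifies it. A single estimate, which needs no information about rates, is consistent throughout this family. A result in a similar spirit, for responses that are fixed functions of the covariates, is due to Hanneke (2021).

The relation between property (T) and ergodic theory is classical. Schmidt (1980) and Connes and Weiss (1980) characterized the property by the absence of asymptotically invariant sets, and Glasner and Weiss (1997) by the closedness of the set of ergodic measures. We use ideas from these papers. To our knowledge the connection with universal consistency is new.

The next section contains the statements of the results, and Section 2.3 outlines the method. The proofs are in Section 3. They do not rely on the earlier negative results for time series.

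## 2 Statement of Results

Throughout, $I$ is a countably infinite set of sites, $o\in I$ is fixed, and $G$ is a group of permutations acting transitively on $I$. A *field* is a collection $W=(W_i)_{i\in I}$ of random elements of a standard Borel space. It is *stationary* if $gW=(W_{g^{-1}i})_{i\in I}$ has the law of $W$ for each $g\in G$. It is *ergodic* if, in addition, every event that is almost surely unchanged by each $g$ has probability zero or one. None of our notions changes if $G$ is replaced by a countable subgroup with the same restrictions to finite subsets of $I$. We therefore take $G$ countable in the proofs.

The data form an ergodic field $Z_i=(X_i,Y_i)$ with values in $[0,1]^2$. Let $\mu$ be the law of $X_o$, let $\eta(x)=E(Y_o\mid X_o=x)$, and let $\lambda$ be Lebesgue measure. When $Y_o\in\{0,1\}$, a rule $\phi:[0,1]\to\{0,1\}$ has error $L(\phi)=P\{\phi(X_o)\ne Y_o\}$, and $L^*$ denotes the least possible error. When $\mu$ has a density, it is denoted by $f$.

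At each stage $n$, a *scheme* inspects finitely many sites and returns an estimate. The sites may be fixed in advance, or chosen one after another using the values already seen and an independent uniform seed $V\in[0,1]$. We require only that the inspection terminate on every input, and that all choices and estimates be jointly measurable. The losses for regression, classification, and density estimation are

$$\int \min(|\hat\eta_n-\eta|,1)\,d\mu,\qquad L(\hat\phi_n)-L^*,\qquad \int|\hat f_n-f|\,d\lambda .$$

A scheme is *weakly consistent* for a family of fields if its loss tends to zero in probability for each member for which that loss is defined. It is *strongly consistent* if the convergence is almost sure. For regression, weak consistency is the notion used by Nobel (1999). For classification it demands less than his notion.

### 2.1 Universal Schemes

By *weights* we mean a probability vector $w$ on $I$, and we write $w(u)=\sum_i w(i)u_i$. Let $\pi$ be an orthogonal representation of $G$ on a real Hilbert space. A family of vectors $(u_i)_{i\in I}$ is *equivariant* if $u_{gi}=\pi(g)u_i$ for all $g$ and $i$. Define

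$$\kappa(w)=\sup\|w(u)\|,$$

where the supremum is over all representations without nonzero fixed vectors, and all equivariant families with $\|u_o\|\le1$. Call the action *Kazhdan* if $\inf_w\kappa(w)=0$. As $|\kappa(w)-\kappa(w')|\le\|w-w'\|_1$, the infimum is the same over finitely supported weights.

Our estimates are weighted histograms. Let $\mathcal D_n$ be the partition of $[0,1]$ into $2^n$ equal intervals. Given weights $w_n$, put

$$\hat\mu_n(C)=\sum_i w_n(i)1\{X_i\in C\},\qquad \hat\nu_n(C)=\sum_i w_n(i)Y_i1\{X_i\in C\}.$$

On each $C\in\mathcal D_n$, with $0/0=0$, let

$$\hat\eta_n=\frac{\hat\nu_n(C)}{\hat\mu_n(C)},\qquad \hat\phi_n=1\{\hat\eta_n>1/2\},\qquad \hat f_n=2^n\hat\mu_n(C).\tag{1}$$

**Theorem 1** *The following are equivalent.*

*(a) The action is Kazhdan.*

*(b) For each $\epsilon>0$ there are weights $w$ such that $\operatorname{Var}w(\xi)\le\epsilon$ for every ergodic field $\xi$ with values in $[0,1]$.*

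*(c) Some regression scheme is weakly consistent for all ergodic fields.*

*(d) Some classification scheme is weakly consistent for all ergodic fields.*

*(e) Some density estimation scheme is weakly consistent for all ergodic fields.*

*When these hold, there are finitely supported weights $w_n$ for which the estimates (1) are strongly consistent for all ergodic fields.*

**Remark:** The positive part does not require control of the design. If the data arrive on prescribed windows $F_t\uparrow I$, use at time $t$ the largest $n\le t$ for which $w_n$ is supported in $F_t$.

Call the action *locally finite* if every orbit of the stabilizer of $o$ is finite. Examples are a countable group acting on itself, and a transitive group of automorphisms of a connected graph of finite degree. In this case the closure $\overline G$ of $G$ among all permutations, under pointwise convergence, is locally compact and has compact open stabilizers. If $I=G$, then $\overline G=G$.

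Recall that a locally compact group has *property (T)* if there are a compact set $K$ and an $\epsilon>0$ such that, in every continuous representation without nonzero fixed vectors, each unit vector is moved at least $\epsilon$ by some element of $K$. See Bekka, de la Harpe and Valette (2008).

**Proposition 1** *(a) If $G$ has finitely many orbits on $I\times I$, then the action is Kazhdan.*

*(b) A locally finite action is Kazhdan if and only if $\overline G$ has property (T).*

Part (a) covers i.i.d. sequences, exchangeable arrays and networks, and crossed or nested designs with finitely many exchangeable factors. By part (b), there is no universal scheme on $\mathbb Z^d$, on any infinite amenable group, or on a regular tree, even when all automorphisms of the tree are symmetries. There is one on $SL_d(\mathbb Z)$ for $d\ge3$.

There is no middle ground between the two cases. If weak consistency is possible at all, then $n$ suitably sampled sites are worth $n$ independent observations.

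**Corollary 1** *Suppose that one of the conditions of Theorem 1 holds. For all $n,k\ge1$ and $\epsilon>0$ there are finitely supported weights $w$ with the following property. Let $i_1,\dots,i_n$ be i.i.d. with law $w$, independently of the data. For every ergodic field $Z$ and every measurable map $q$ taking $k$ values, the law of $(q(Z_{i_1}),\dots,q(Z_{i_n}))$ is within $\epsilon$ in total variation of that of $n$ independent copies of $q(Z_o)$.*

Thus any i.i.d. risk bound, for a bounded loss and a procedure that reads its data to finite precision, extends to all ergodic fields with an arbitrarily small additive error.

### 2.2 Largest Families

Read literally, Nobel's question has a negative answer.

**Proposition 2** *If the action is not Kazhdan, then no family of ergodic fields is maximal among those that admit a weakly consistent regression scheme.*

The reason is that any single field can be added to such a family. The question becomes more informative for families defined by an assumption on the mechanism that generates the data, with no restriction on how the mechanism is measured. Call $Z$ a *coding* of $W$ if $Z=\Phi(W)$, where $\Phi$ is measurable and $\Phi(gW)=g\Phi(W)$ almost surely for each $g$. A family is *closed under coding* if it contains all $[0,1]^2$-valued codings of its members.

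An ergodic field $W$ is *strongly ergodic* if every sequence $\xi^n$ of $\{0,1\}$-valued codings of $W$ such that

$$P\{\xi^n_i\ne\xi^n_j\}\to0\quad\text{for all } i,j\in I$$

satisfies $\operatorname{Var}\xi^n_o\to0$. For $I=G$ this is the usual notion.

Suppose that the action is locally finite. Then there is an irreducible transition matrix $p$ on $I$ with $p(gi,gj)=p(i,j)$. Indeed, $p(o,\cdot)$ may be any positive probability vector that is constant on the orbits of the stabilizer. On a graph one may instead use simple random walk. Fix such a $p$, and let

$$w_n(i)=16^{-n}\sum_{0\le t<16^n}p^t(o,i).\tag{2}$$

If these weights have infinite support, replace them by finitely supported weights within $\ell_1$ distance $1/n$.

**Theorem 2** *Let the action be locally finite.*

*(a) The estimates (1) with weights (2) are strongly consistent for every strongly ergodic field.*

*(b) If $W$ is ergodic but not strongly ergodic, then no scheme for regression, classification, or density estimation is weakly consistent for the family of codings of $W$.*

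A coding of a strongly ergodic field is strongly ergodic, so the next statement is immediate.

**Corollary 2** *Let the action be locally finite. For each of the three problems, a family of ergodic fields that is closed under coding admits a weakly consistent scheme if and only if all its members are strongly ergodic. The strongly ergodic fields form the unique largest such family.*

For time series, Rokhlin's lemma shows that only periodic processes are strongly ergodic. Hence Nobel's conclusion holds among the codings of any one aperiodic ergodic process, even when the law of that process is known. Adams (1997) obtained a result of this kind for isomorphic Bernoulli transformations.

On other groups the largest family can be very rich. We use the following known facts. A field on a group is *mixing* if $P(A\cap gB)\to P(A)P(B)$ for all events $A,B$ as $g$ leaves finite sets. It is *weakly mixing* if two independent copies are jointly ergodic. The group has the *Haagerup property* if some representation with almost invariant vectors has matrix coefficients that vanish at infinity.

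**Theorem A** *Let a countably infinite group $G$ act on itself.*

*(a) If $G$ has property (T), every ergodic field is strongly ergodic. Otherwise some weakly mixing field is not strongly ergodic.*

*(b) $G$ has the Haagerup property if and only if some mixing field is not strongly ergodic.*

*(c) The i.i.d. uniform field is strongly ergodic if and only if $G$ is not amenable.*

Part (a) is due to Schmidt (1980) and Connes and Weiss (1980); see Bekka *et al.* (2008, Section 6.3). For (b) see Cherix *et al.* (2001, Chapter 2), and for (c) see Kechris and Tsankov (2008). Each class of fields in Theorem A is preserved by coding, so Theorem 2 gives the following.

**Corollary 3** *Let a countably infinite group $G$ act on itself. For each of the three problems, a weakly consistent scheme exists*

*(a) for all ergodic fields, or for all weakly mixing fields, if and only if $G$ has property (T);*

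*(b) for all mixing fields if and only if $G$ does not have the Haagerup property;*

*(c) for all codings of i.i.d. fields if and only if $G$ is not amenable.*

*In each positive case the estimates (1) with weights (2) are strongly consistent.*

The three levels are distinct. None of these schemes exists on $\mathbb Z^d$. Only the third exists on a nonabelian free group, only the second and third on $\mathbb Z^2\rtimes SL_2(\mathbb Z)$, and all three on $SL_3(\mathbb Z)$. Conditions such as $\alpha$-mixing are not preserved by coding and are not treated here.

### 2.3 Method of Proof

As in Nobel (1999), the negative results come from a decision problem. For binary responses write $S_i=2Y_i-1$. Let $r_m(x)$ be $1$ or $-1$ according as the $m$th binary digit of $x$ is one or zero. Fix $a\in(0,1/2]$, and consider ergodic fields with binary responses and $ES_o=-a$. Let $\mathcal P_0(a)$ consist of those for which $X_o$ is uniform and independent of $Y_o$. Let $\mathcal P_1(a)$ consist of those for which $\mu\le2\lambda$ and, for some $m$,

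$$|E\,S_or_m(X_o)|\ge2a\qquad\text{and}\qquad|E\,r_m(X_o)|\ge2a^2 .$$

A *decision procedure* is a scheme with outputs $\psi_n\in\{0,1\}$. It is *consistent on* a family $\mathcal Q$ if $P\{\psi_n=j\}\to1$ for every field in $\mathcal Q\cap\mathcal P_j(a)$, $j=0,1$.

To defeat a procedure, we write the response into a remote digit of the covariate, after multiplying it by a field of signs. If the signs are biased, the procedure must eventually detect the correlation. We then substitute unbiased signs that imitate the biased ones on the sites inspected. Doing this at infinitely many digits gives a member of $\mathcal P_0(a)$ that misleads the procedure infinitely often. This diagonal plan goes back to Adams and Nobel (1998), who carried it out by cutting and stacking.

For a general action there are no towers to cut and stack. Moreover, independent ergodic fields need not be jointly ergodic, and a measurable procedure need not respect weak limits. For Theorem 1 we obtain the signs from Gaussian fields, adjoin them through ergodic joinings, and record the errors of the procedure on compact events. For Theorem 2 all the signs must be codings of a given field, and a random change of digits reduces the construction to Baire's theorem.

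The positive part of Theorem 2 rests on a Poincaré inequality that holds outside a small event. This event does not depend on the partition, so it can be discarded once for all the histograms.

## 3 Proofs of Theorems

We begin with three lemmas that serve both theorems.

**Lemma 1** *Let $\Delta_n=\sum_{C\in\mathcal D_n}\big(|\hat\mu_n(C)-E\hat\mu_n(C)|+|\hat\nu_n(C)-E\hat\nu_n(C)|\big)$. If $\Delta_n\to0$ almost surely, then the estimates (1) are strongly consistent.*

**Proof:** We have $E\hat\mu_n(C)=\mu(C)$ and $E\hat\nu_n(C)=\nu(C):=\int_C\eta\,d\mu$. Let $\eta_n=\nu(C)/\mu(C)$ on $C$. Since $0\le\hat\eta_n\le1$ and $\hat\mu_n(C)\hat\eta_n=\hat\nu_n(C)$ on $C$,

$$\mu(C)\,|\hat\eta_n-\eta_n|\le|\mu(C)-\hat\mu_n(C)|+|\hat\nu_n(C)-\nu(C)|.$$

Thus $\int|\hat\eta_n-\eta|\,d\mu\le\Delta_n+\int|\eta_n-\eta|\,d\mu$, and the last term tends to zero by martingale convergence. Likewise, $\hat f_n$ is within $\Delta_n$ in $L_1(\lambda)$ of the dyadic averages of $f$, which converge to $f$. Finally, the classification loss of $1\{\hat\eta_n>1/2\}$ is at most twice the regression loss of $\hat\eta_n$. $\Box$

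**Lemma 2** *If $\mathcal Q$ admits a weakly consistent scheme for any of the three problems, then for each $a$ some decision procedure is consistent on $\mathcal Q$.*

**Proof:** Thresholding at $1/2$ turns a consistent regression scheme into a consistent classification scheme. Suppose then that $\hat\phi_n$ is consistent. For every rule $\phi$,

$$L(\phi)-L(0)=-E\,S_o\phi(X_o),$$

where $0$ is the constant rule. Under $\mathcal P_0(a)$ this equals $a\lambda\{\phi=1\}$, so $\lambda\{\hat\phi_n=1\}\to0$ in probability. Under $\mathcal P_1(a)$, one of the rules $(1\pm r_m)/2$ has error at most $L(0)-a/2$, while $L(\phi)\ge L(0)-2\lambda\{\phi=1\}$ for all $\phi$. Hence

$$\lambda\{\hat\phi_n=1\}\ge a/4-(L(\hat\phi_n)-L^*)/2 .$$

It suffices to decide $1$ when $\lambda\{\hat\phi_n=1\}>a/8$.

For densities, $\int|f-1|\,d\lambda$ vanishes under $\mathcal P_0(a)$, and is at least $|\int r_mf\,d\lambda|\ge2a^2$ under $\mathcal P_1(a)$. Decide $1$ when $\int|\hat f_n-1|\,d\lambda>a^2$. $\Box$

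Given fields $S,\theta^1,\theta^2,\dots$ with values $\pm1$, define $Z=(X,Y)$ by

$$X_i=\sum_{j\ge1}2^{-j}\,\frac{1+S_i\theta^j_i}{2},\qquad Y_i=\frac{1+S_i}{2}.\tag{3}$$

A random sign is called *fair* if its mean is zero.

**Lemma 3** *Suppose that $(S,\theta^1,\theta^2,\dots)$ is ergodic, that $ES_o=-a$, and that $S_o$ is independent of $(\theta^j_o)_{j\ge1}$.*

*(a) If the $\theta^j_o$ are independent and fair, then $Z\in\mathcal P_0(a)$.*

*(b) If the $\theta^j_o$, $j\ne m$, are independent and fair, and $|E\theta^m_o|\ge2a$, then $Z\in\mathcal P_1(a)$.*

**Proof:** In case (a) the digits of $X_o$ are independent and uniform given $S_o$. In case (b) this is true of all digits but the $m$th, which has only two possible values. Hence $\mu\le2\lambda$, and $r_m(X_o)=S_o\theta^m_o$ almost surely. It follows that $E\,S_or_m(X_o)=E\theta^m_o$ and $E\,r_m(X_o)=-aE\theta^m_o$. $\Box$

Through (3), a decision $\psi_n$ is a function on the compact space

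$$\Omega=[0,1]\times\big(\{\pm1\}\times\{\pm1\}^{\mathbb N}\big)^I$$

with coordinates $V,S_i,\theta^j_i$. Call a Borel subset of $\Omega$ *local* if it is determined by $V$ and the coordinates at finitely many sites. For finite $F$, the event that $\psi_n=1$ and all inspected sites lie in $F$ is local. Therefore

$$\{\psi_n=1\}\ \text{ is an increasing union of local events.}\tag{4}$$

We use three standard facts. Here $\mathcal I$ denotes the $\sigma$-field of invariant events.

(E1) Conditioning on $\mathcal I$ decomposes a stationary law into ergodic components. If $(A,B)$ is stationary and $A$ is ergodic, then $A$ keeps its law in almost every component. In particular, any two ergodic fields have a jointly ergodic coupling, namely a typical component of their independent coupling.

(E2) Adjoining an independent i.i.d. field to an ergodic field preserves ergodicity. Indeed, i.i.d. fields are weakly mixing when all orbits in $I$ are infinite (Kechris and Tsankov (2008)).

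(E3) If $(A^1,\dots,A^k)$ is ergodic for every $k$, then so is $(A^1,A^2,\dots)$.

For a stationary field $W$, the formula $\pi(g)h(W)=h(g^{-1}W)$ defines a representation on $L_2$. The projection onto its fixed vectors is $E(\cdot\mid\mathcal I)$, and each square integrable real coding is an equivariant family. Restricting to functions of mean zero gives, for ergodic real $\xi$,

$$\operatorname{sd}w(\xi)\le\kappa(w)\operatorname{sd}\xi_o,\tag{5}$$

where $\operatorname{sd}$ denotes standard deviation.

**Lemma 4** *There are weights $v_1,v_2,\dots$ such that, for every equivariant family $u$ in every representation, $\|v_n(u)\|$ is non-increasing and $v_n(u)$ converges to the projection of $u_o$ onto the fixed vectors.*

**Proof:** Let $\beta$ be a symmetric, everywhere positive probability on $G$ with mass at least $1/2$ at the identity. Put $v_n(i)=\beta^{*n}\{g:go=i\}$. Then $v_n(u)=M^nu_o$, where $M=\sum_g\beta(g)\pi(g)$. The operator $M$ is self-adjoint with spectrum in $[0,1]$. By strict convexity of the norm, its fixed vectors are those of $\pi$. Apply the spectral theorem. $\Box$

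The use of Gaussian fields in the next lemma follows Connes and Weiss (1980).

**Lemma 5** *If the action is not Kazhdan, there are $\delta\in(0,1]$ and ergodic fields $\xi^n$ with values in $[-1,1]$ such that $\operatorname{sd}v_m(\xi^n)\ge\delta$ whenever $m\le n$.*

**Proof:** Choose $\epsilon>0$ with $\kappa(w)>3\epsilon$ for all $w$. Choose $R\ge1$ so that truncation at $\pm R$ changes a standard normal variable by at most $\epsilon$ in $L_2$.

Fix $n$. There is an equivariant family $u$ of unit vectors, in a representation without nonzero fixed vectors, with $\|v_n(u)\|>3\epsilon$. Let $\gamma$ be the centered Gaussian field with covariances $\langle u_i,u_j\rangle$, which is stationary. By Lemma 4, $\|v_m(\gamma)\|_2=\|v_m(u)\|\to0$, and a second application of that lemma gives $E(\gamma_o\mid\mathcal I)=0$. The truncated field $\gamma'$ therefore satisfies

$$\|v_n(\gamma')-E(\gamma'_o\mid\mathcal I)\|_2>3\epsilon-\epsilon-\epsilon=\epsilon .$$

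The square of the left side is the average of $\operatorname{Var}v_n(\gamma')$ over the ergodic components. In some component this variance exceeds $\epsilon^2$. Let $\xi^n$ have the law of $\gamma'/R$ in that component, and put $\delta=\epsilon/R$. The bound for $m\le n$ follows from the monotonicity in Lemma 4, applied to $\xi^n-E\xi^n_o$. $\Box$

Next we adjoin a fair sign to a given field, in such a way that the sign can be made to look biased.

**Lemma 6** *Suppose that the action is not Kazhdan, and put $a=\delta/8$. Let $A$ be an ergodic field with finitely many values. There are stationary laws for pairs $(A,\tau^n)$, $n=1,2,\dots,\infty$, where $\tau^n$ has values $\pm1$, such that:*

*(a) for finite $n$ the pair is ergodic, and $\tau^n_o$ is fair and independent of $A_o$;*

*(b) the finite-dimensional distributions of $(A,\tau^n)$ converge to those of $(A,\tau^\infty)$;*

*(c) for the limiting pair, $P\{|E(\tau^\infty_o\mid\mathcal I)|\ge2a\}>a^2$.*

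**Proof:** By (E1), couple $A$ with the field $\xi^n$ of Lemma 5 so that the pair is ergodic. Put

$$e_n(b)=E(\xi^n_o\mid A_o=b),\qquad \zeta^n_i=\tfrac12\big(\xi^n_i-e_n(A_i)\big)\in[-1,1].$$

Given $(A,\xi^n)$, let the $\tau^n_i$ be independent signs with means $\zeta^n_i$. They can be generated from an independent i.i.d. uniform field, so $(A,\tau^n)$ is ergodic by (E2). Since $E(\tau^n_o\mid A_o)=0$, part (a) holds.

Let $\epsilon_m=\sum_b\operatorname{sd}v_m(1\{A=b\})$, which tends to zero by Lemma 4. As $|e_n|\le1$, we have $\operatorname{sd}v_m(e_n(A))\le\epsilon_m$ for every $n$. By Jensen's inequality, for $m\le n$,

$$\|v_m(\tau^n)\|_2\ge\operatorname{sd}v_m(\zeta^n)\ge(\delta-\epsilon_m)/2 .$$

By compactness, pass to a subsequence along which (b) holds. The limit is stationary. Since $v_m(\cdot)$ is continuous on $\{\pm1\}^I$, we get $\|v_m(\tau^\infty)\|_2\ge(\delta-\epsilon_m)/2$ for all $m$. Let $m\to\infty$ and write $t=E(\tau^\infty_o\mid\mathcal I)$. By Lemma 4,

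$$16a^2=\delta^2/4\le Et^2\le4a^2+P\{|t|\ge2a\},$$

which proves (c). $\Box$

**Proof of Theorem 1:** By (5), (a) implies (b). Under (b), choose finitely supported $w_n$ such that $\operatorname{sd}w_n(\xi)\le4^{-n}$ for every ergodic $[0,1]$-valued field. Then $E\Delta_n\le2^{n+1}4^{-n}$, which is summable. Lemma 1 gives the last assertion of the theorem, and with it (c), (d), and (e).

Now suppose that the action is not Kazhdan, and take $a$ from Lemma 6. By Lemma 2, it is enough to derive a contradiction from a decision procedure $\{\psi_n\}$ that is consistent on all ergodic fields.

Let $J\subset\mathbb N$, and let $\rho$ be the law of a stationary field with values in $\{\pm1\}^J$. Define a law $P[J,\rho]$ on $\Omega$ as follows. The field $(\theta^j)_{j\in J}$ has law $\rho$. All other coordinates are independent of it and of each other, with $V$ uniform, each $S_i$ of mean $-a$, and each $\theta^j_i$ fair for $j\notin J$. Call $\rho$ *balanced* if it is ergodic and its marginal at $o$ is uniform on $\{\pm1\}^J$. In that case $Z\in\mathcal P_0(a)$ under $P[J,\rho]$, by (E2) and Lemma 3.

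We construct finite sets $J_k$ and balanced laws $\rho_k$, each extending its predecessor, together with times $n_1<n_2<\cdots$ and compact local events $C_l\subset\{\psi_{n_l}=1\}$. Writing $P_k=P[J_k,\rho_k]$, we shall have

$$P_k(C_l)>a^2\qquad\text{for } 1\le l\le k.\tag{6}$$

Start with $J_0=\emptyset$ and $n_0=0$. Given stage $k$, apply Lemma 6 to $A=(\theta^j)_{j\in J_k}$. For $m\notin J_k$ and $n\le\infty$, let $P^{m,n}=P[J_k\cup\{m\},\rho]$, where $\rho$ is the law of $(A,\tau^n)$ with $\tau^n$ placed in coordinate $m$.

*Step 1: choosing the digit.* We claim that for every local event $C$,

$$\sup_{n\le\infty}|P^{m,n}(C)-P_k(C)|\to0\qquad\text{as } m\to\infty.\tag{7}$$

Let $C$ be determined by $V$ and the sites of a finite set $F$. The laws $P^{m,n}$ and $P_k$ agree on events that do not involve $\theta^m$. Under $P_k$, the vector $(\theta^m_i)_{i\in F}$ is uniform on $2^{|F|}$ points and independent of all other coordinates. Hence $P^{m,n}\le2^{|F|}P_k$ on events determined by $V$ and the sites of $F$.

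Given $\epsilon>0$, choose such an event $C'$, involving only finitely many indices $j$, with $P_k(C\triangle C')<\epsilon$. For large $m$ we have $P^{m,n}(C')=P_k(C')$, so the difference in (7) is at most $(2^{|F|}+1)\epsilon$. This proves the claim. Fix $m$ so large that $P^{m,n}(C_l)>a^2$ for all $l\le k$ and $n\le\infty$.

*Step 2: choosing the time.* The law $P^{m,\infty}$ is a mixture of the laws $P[J_k\cup\{m\},\rho]$, where $\rho$ runs over the ergodic components of $(A,\tau^\infty)$. In almost every component $A$ has law $\rho_k$, by (E1). By (E2) and Lemmas 3(b) and 6(c), a set of components of probability greater than $a^2$ gives $Z\in\mathcal P_1(a)$. Consistency and Fatou's lemma yield $n_{k+1}>n_k$ with

$$P^{m,\infty}\{\psi_{n_{k+1}}=1\}>a^2 .$$

By (4) and inner regularity, this event contains a compact local event $C_{k+1}$ with $P^{m,\infty}(C_{k+1})>a^2$.

*Step 3: restoring balance.* The probability $P^{m,n}(C_{k+1})$ is a fixed linear combination of the probabilities of finitely many patterns of $(A,\tau^n)$. By Lemma 6(b) it exceeds $a^2$ for some finite $n$. Put $P_{k+1}=P^{m,n}$. The corresponding law $\rho_{k+1}$ is balanced by Lemma 6(a), and (6) holds at stage $k+1$.

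Finally, let $\rho_\infty$ be the common extension of the laws $\rho_k$ to $J_\infty=\bigcup_kJ_k$, and let $P_\infty=P[J_\infty,\rho_\infty]$. By (E3), $\rho_\infty$ is balanced, so $Z\in\mathcal P_0(a)$ under $P_\infty$. For each $r$, the law of $(V,S,\theta^1,\dots,\theta^r)$ under $P_k$ eventually equals its law under $P_\infty$. Thus $P_k\to P_\infty$ weakly. Since $C_l$ is closed,

$$P_\infty\{\psi_{n_l}=1\}\ge P_\infty(C_l)\ge\limsup_kP_k(C_l)\ge a^2$$

for every $l$. This contradicts consistency. $\Box$

**Proof of Proposition 1:** (a) Consider the kernels $\Gamma(i,j)=\langle u_i,u_j\rangle$ of the families in the definition of $\kappa$. They are constant on the orbits in $I\times I$, so they form a bounded set with finite-dimensional span. By Lemma 4, the linear functionals $\Gamma\mapsto\sum_{i,j}v_n(i)v_n(j)\Gamma(i,j)$ tend to zero on this set. They therefore tend to zero uniformly on bounded subsets of its span, and $\kappa(v_n)\to0$.

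(b) Suppose that $\overline G$ has property (T), with compact set $K$. Take an invariant transition matrix $p$ with all entries positive. Let $u$ be an equivariant family in a representation without nonzero fixed vectors. Its kernel is $\overline G$-invariant, so the representation on its closed span extends continuously to $\overline G$. Since $Ko$ is finite, there is $c\in(0,1)$, independent of $u$, with

$$\sum_jp(o,j)\|u_j-u_o\|^2\ge4c\|u_o\|^2 .$$

The family $u'_i=\sum_jp(i,j)(u_i+u_j)/2$ is again equivariant. By convexity and the parallelogram law, $\|u'_o\|^2\le(1-c)\|u_o\|^2$. Iterating $n$ times gives weights with $\kappa\le(1-c)^{n/2}$.

Suppose instead that $\overline G$ lacks property (T). Let $w$ have finite support $F$, and let $\epsilon>0$. The set $K=\{g\in\overline G:go\in F\}$ is compact. Some continuous representation without nonzero fixed vectors has a unit vector $y$ that is moved less than $\epsilon$ by each element of $K$. By density, $G$ has no nonzero fixed vectors either. Put $u_{go}=\int\pi(gh)y\,dh$, where $dh$ is Haar probability on the stabilizer of $o$ in $\overline G$. This family is equivariant, $\|u_o\|\le1$, and $\|u_i-y\|\le\epsilon$ for $i\in F$. Thus $\kappa(w)\ge1-\epsilon$. $\Box$

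**Proof of Corollary 1:** Let $Q$ be the law of $q(Z_o)$. Given $Z$, the sampled symbols are i.i.d. with law $\hat Q(b)=w(1\{q(Z)=b\})$. By (5), the total variation distance in question is at most

$$\frac n2\sum_bE|\hat Q(b)-Q(b)|\le\frac n2\,\kappa(w)\sum_b\sqrt{Q(b)}\le\frac n2\sqrt k\,\kappa(w).$$

By Theorem 1, $\kappa(w)$ can be made arbitrarily small. $\Box$

**Proof of Proposition 2:** Let $\hat\eta_n$ be weakly consistent for $\mathcal Q$. By Theorem 1, some ergodic field $Z'$ lies outside $\mathcal Q$. Take finitely supported weights $v'_n$ within $\ell_1$ distance $1/n$ of $v_n$. Let $d_n$ be the Prokhorov distance between $\sum_iv'_n(i)\delta_{Z_i}$ and the law of $Z'_o$. By Lemma 4, for every ergodic $Z$ the variable $d_n$ converges in probability to the distance between the laws of $Z_o$ and $Z'_o$.

Choose $\epsilon_n\to0$ so that $P\{d_n\le\epsilon_n\}\to1$ under $Z'$. Return the regression function of $Z'$ when $d_n\le\epsilon_n$, and return $\hat\eta_n$ otherwise. This scheme is consistent for $Z'$. For a member of $\mathcal Q$, the first output is either correct or used with probability tending to zero. So the scheme is consistent for $\mathcal Q\cup\{Z'\}$. $\Box$

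For the rest of the paper the action is locally finite, and $p$ is the matrix in (2). Given an ergodic field $W$, let $\mathcal A$ be the $\sigma$-field of events invariant under the stabilizer of $o$. Real codings $\xi$ of $W$ correspond to $\mathcal A$-measurable variables $\xi_o$, through $\xi_{go}=\pi(g)\xi_o$. For bounded codings define

$$\partial(\xi)=\sum_jp(o,j)\,E|\xi_j-\xi_o|.$$

For $A\in\mathcal A$, let $\partial(A)$ be the value of $\partial$ at the coding with $\xi_o=1_A$. Then

$$\partial(A\cup B)\le\partial(A)+\partial(B),\qquad|\partial(\xi)-\partial(\xi')|\le2E|\xi_o-\xi'_o|.\tag{8}$$

Stationarity gives $p(i,j)E|\xi_j-\xi_i|\le\partial(\xi)$ for all $i,j$. Summing along a path from $o$ to $j$, we find constants $c_j$, depending only on $p$, such that

$$E|\xi_j-\xi_o|\le c_j\,\partial(\xi).\tag{9}$$

Thus $W$ is strongly ergodic if and only if $\partial(A_n)\to0$ implies $P(A_n)(1-P(A_n))\to0$ for all sequences $A_n\in\mathcal A$.

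The next lemma is a version of the local spectral gap theorem of Marrakchi (2018), and we use his maximality argument.

**Lemma 7** *Let $W$ be strongly ergodic, and let $0<\epsilon<1/4$. There are $c>0$ and $B\in\mathcal A$ with $P(B)\le\epsilon$ such that, for every bounded real coding $\xi$ and every median $m$ of $\xi_o$,*

$$E\big[\,|\xi_o-m|\,1_{B^c}\big]\le\partial(\xi)/c .$$

**Proof:** By strong ergodicity, there is $c>0$ such that $\partial(A)>c$ whenever $\epsilon\le P(A)\le3/4$. Consider the events $B\in\mathcal A$ with $P(B)\le\epsilon$ and $\partial(B)\le cP(B)$. This collection contains the empty set, and by (8) it is closed under increasing countable unions. It therefore has a member $B$ that is maximal up to null sets. We claim that

$$cP(A\setminus B)\le\partial(A)\qquad\text{for all } A\in\mathcal A\text{ with }P(A)\le1/2.\tag{10}$$

Otherwise $P(A\setminus B)>0$, and (8) gives $\partial(A\cup B)<cP(A\cup B)\le c$. Since $P(A\cup B)\le3/4$, the choice of $c$ forces $P(A\cup B)<\epsilon$. This contradicts maximality.

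Apply (10) to $\{\xi_o>s\}$ for $s>m$ and to $\{\xi_o<s\}$ for $s<m$, and integrate over $s$. The left sides integrate to $cE[|\xi_o-m|1_{B^c}]$, and the right sides to $\partial(\xi)$. $\Box$

The following lemma is a form of a construction of Jones and Schmidt (1987).

**Lemma 8** *If $W$ is ergodic but not strongly ergodic, then it has codings $S,\tau^1,\tau^2,\dots$ with values $\pm1$ such that $S_o,\tau^1_o,\tau^2_o,\dots$ are independent, $ES_o=-1/2$, each $\tau^l_o$ is fair, and $\partial(\tau^l)\le2^{-l}$.*

**Proof:** Let $\Lambda$ be the set of $t$ for which there are $\pm1$-valued codings $s^n$ with $\partial(s^n)\to0$ and $Es^n_o\to t$. This set is closed, and by hypothesis it meets $(-1,1)$. For any such sequence, (9) shows that every weak limit point of $s^n_o$ in $L_2$ is invariant. By ergodicity, $s^n_o$ converges weakly to the constant $t$.

We can therefore choose $n'\ge n$ so that $E\,s^n_os^{n'}_o\to t^2$. Since $\partial(s^ns^{n'})\le\partial(s^n)+\partial(s^{n'})$, the set $\Lambda$ is closed under squaring. Hence $0\in\Lambda$. Fix a sequence $s^n$ for $t=0$. As $s^n_o\to0$ weakly, $\mathcal A$ has no atoms, and we may choose $S$ with $ES_o=-1/2$.

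Suppose that $\tau^1,\dots,\tau^{l-1}$ have been chosen. For each cell $C$ of the finite partition generated by $S_o,\tau^1_o,\dots,\tau^{l-1}_o$, we have $E[s^n_o1_C]\to0$. Changing the sign of $s^n_o$ on a set in $\mathcal A$ of probability $\frac12\sum_C|E[s^n_o1_C]|$ makes its mean zero on every cell. By (8), for large $n$ the resulting coding can serve as $\tau^l$. $\Box$

**Proof of Theorem 2:** (a) Let $Z$ be strongly ergodic. Replacing the weights (2) by finitely supported ones changes $\Delta_n$ by at most $2/n$, so we work with (2) as written. Put $T=16^n$. For measurable $h:[0,1]^2\to[0,1]$, the field

$$\zeta_i=\frac1T\sum_{0\le t<T}\sum_jp^t(i,j)\,h(Z_j)$$

is a coding of $Z$ with values in $[0,1]$, and $\zeta_o=w_n(h(Z))$. Telescoping gives $|\zeta_o-\sum_jp(o,j)\zeta_j|\le1/T$. As all the $\zeta_j$ have the same law,

$$\partial(\zeta)^2\le\sum_jp(o,j)E(\zeta_j-\zeta_o)^2=2E\Big[\zeta_o\Big(\zeta_o-\sum_jp(o,j)\zeta_j\Big)\Big]\le\frac2T.\tag{11}$$

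Let $U_n$ be the vector with the $2^{n+1}$ entries $\hat\mu_n(C)$ and $\hat\nu_n(C)$, $C\in\mathcal D_n$. Then $\|U_n\|_1\le2$ and $\Delta_n=\|U_n-EU_n\|_1$. Let $M_n$ be a vector of medians of these entries. Fix $\epsilon\in(0,1/4)$, and take $B$ and $c$ from Lemma 7 with $W=Z$. By (11),

$$\sum_nE\big[\|U_n-M_n\|_1\,1_{B^c}\big]\le\frac{\sqrt2}{c}\sum_n2^{n+1}4^{-n}<\infty .$$

Hence $\|U_n-M_n\|_1\to0$ almost surely on $B^c$, and also $\|E(U_n\mid B^c)-M_n\|_1\to0$. Moreover $\|E(U_n\mid B^c)-EU_n\|_1\le4P(B)\le4\epsilon$. It follows that

$$P\{\limsup_n\Delta_n>4\epsilon\}\le\epsilon .$$

As $\epsilon$ is arbitrary, $\Delta_n\to0$ almost surely, and Lemma 1 applies.

(b) By Lemma 2, it is enough to derive a contradiction from a decision procedure $\{\psi_n\}$, with $a=1/2$, that is consistent on the codings of $W$. Take $S$ and $\tau^l$ from Lemma 8, and put $\tau^\infty\equiv1$. Partition $\mathbb N$ into infinite sets $N_1,N_2,\dots$, and let

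$$\Sigma=\prod_{j\ge1}(N_j\cup\{\infty\})$$

be the product of their one-point compactifications. This is a compact metrizable space.

For $\sigma\in\Sigma$ and $b\in\{\pm1\}^{\mathbb N}$, put $\theta^j=b_j\tau^{\sigma(j)}$ in (3). The resulting field is a coding of $W$. By Lemma 3, it lies in $\mathcal P_0(1/2)$ if no entry of $\sigma$ is infinite, and in $\mathcal P_1(1/2)$ if exactly one entry is infinite. Let $Q_\sigma$ be the law of $(V,S,\theta)$ when the $b_j$ are independent fair signs, independent of $(V,W)$. Consistency for each fixed $b$ and dominated convergence give

$$\lim_nQ_\sigma\{\psi_n=1\}=\begin{cases}0&\text{if no entry of $\sigma$ is infinite,}\\ 1&\text{if exactly one entry of $\sigma$ is infinite.}\end{cases}\tag{12}$$

We claim that $\sigma\mapsto Q_\sigma(C)$ is continuous for each local event $C$. Given $(V,W)$, the signs $b_j\tau^{\sigma(j)}_o$ are independent and fair. So $Q_\sigma$ is also the law obtained by putting

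$$\theta^j_i=b_j\,\tau^{\sigma(j)}_o\,\tau^{\sigma(j)}_i .$$

Use this formula to couple all the laws $Q_\sigma$. Let $C$ be determined by $V$ and the sites of a finite set $F$, and fix $\sigma$ and an integer $r$. For $\sigma'$ close enough to $\sigma$, both $\sigma(j)$ and $\sigma'(j)$ exceed $r$ at every $j$ where they differ. The two coupled fields then agree on $F$ unless $\tau^l_i\ne\tau^l_o$ for some $i\in F$ and some finite $l>r$. By (9), this has probability at most $2^{-r}\sum_{i\in F}c_i$. The claim follows.

By the claim and (4), the sets

$$O_n=\{\sigma:Q_\sigma\{\psi_n=1\}>1/2\}$$

are open. Points with exactly one infinite entry are dense in $\Sigma$, so (12) shows that $\bigcup_{n\ge k}O_n$ is dense for every $k$. Each set $\{\sigma:\sigma(j)\ne\infty\}$ is also open and dense. By Baire's theorem, some $\sigma$ has no infinite entry and belongs to infinitely many of the $O_n$. This contradicts the first case of (12). $\Box$

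## References

[1] Adams, T.M. (1997). Families of ergodic processes without consistent density or regression estimates. Preprint, as described in [15].

[2] Adams, T.M. and Nobel, A.B. (1998). On density estimation from ergodic processes. *Ann. Probab.*, 26 794-804.

[3] Austern, M. and Orbanz, P. (2022). Limit theorems for distributions invariant under groups of transformations. *Ann. Stat.*, 50 1960-1991.

[4] Bekka, B., de la Harpe, P., and Valette, A. (2008). *Kazhdan's Property (T).* Cambridge Univ. Press, Cambridge.

[5] Cherix, P.-A., Cowling, M., Jolissaint, P., Julg, P., and Valette, A. (2001). *Groups with the Haagerup Property.* Birkhäuser, Basel.

[6] Connes, A. and Weiss, B. (1980). Property T and asymptotically invariant sequences. *Israel J. Math.*, 37 209-210.

[7] Glasner, E. and Weiss, B. (1997). Kazhdan's property T and the geometry of the collection of invariant measures. *Geom. Funct. Anal.*, 7 917-935.

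[8] Hanneke, S. (2021). Learning whenever learning is possible: universal learning under general stochastic processes. *J. Mach. Learn. Res.*, 22(130) 1-116.

[9] Jones, V.F.R. and Schmidt, K. (1987). Asymptotically invariant sequences and approximate finiteness. *Amer. J. Math.*, 109 91-114.

[10] Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles.* Springer, New York.

[11] Kazhdan, D.A. (1967). Connection of the dual space of a group with the structure of its closed subgroups. *Funct. Anal. Appl.*, 1 63-65.

[12] Kechris, A.S. and Tsankov, T. (2008). Amenable actions and almost invariant sets. *Proc. Amer. Math. Soc.*, 136 687-697.

[13] Marrakchi, A. (2018). Strongly ergodic actions have local spectral gap. *Proc. Amer. Math. Soc.*, 146 3887-3893.

[14] Morvai, G., Kulkarni, S.R., and Nobel, A.B. (1999). Regression estimation from an individual stable sequence. *Statistics*, 33 99-118.

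[15] Nobel, A.B. (1999). Limits to classification and regression estimation from ergodic processes. *Ann. Stat.*, 27 262-273.

[16] Nobel, A.B. (2006). Hypothesis testing for families of ergodic processes. *Bernoulli*, 12 251-269.

[17] Ryabko, D. (2017). Hypotheses testing on infinite random graphs. arXiv:1708.03131.

[18] Schmidt, K. (1980). Asymptotically invariant sequences and an action of SL(2,Z) on the 2-sphere. *Israel J. Math.*, 37 193-208.

[19] Stone, C. (1977). Consistent nonparametric regression. *Ann. Stat.*, 5 595-620.

[20] Yakowitz, S., Györfi, L., Kieffer, J., and Morvai, G. (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. *J. Multivar. Anal.*, 71 24-41.

[21] Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.
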